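# Exponential speedups from classically linked quantum processors, and a bin-packing law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum processors that share only a classical link are usually expected to give at most a linear speedup. We prove that in the query model the speedup can be exponential, and that it is governed by bin packing. If the widths of one network can be packed into those of another, the second runs every protocol of the first. If they cannot be packed even after $\Delta$ qubits are removed from every processor, then some decision problem takes polynomial time on the first network and $2^{\Omega(\Delta)}$ queries on the second, up to a factor polynomial in the numbers of processors. In particular, two $N$-qubit processors can be exponentially faster than one. For every polynomial $Q$, a network of $Q$ such processors can be exponentially faster than $Q-1$ processors of $1.9N$ qubits each. The fast protocol never entangles two processors and tolerates global depolarizing noise at any inverse-polynomial fidelity. The lower bound allows noiseless hardware and unlimited classical memory, computation and communication.

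## I. Introduction

In classical computing, $Q$ machines are at most about $Q$ times faster than one machine with enough memory, because that machine can play all the roles in turn. Distributed variational quantum algorithms are designed with the same target in mind. The QUDIO scheme of Du, Qian and Tao [1] divides a training problem among $Q$ quantum processors that a classical server synchronizes. It and its successors [2, 3] aim at a linear speedup. Work on architectures likewise treats classical networking as a way to add throughput [4].

Du, Qian and Tao also observed a superlinear speedup in simulations, such as a factor $5.355$ from four nodes. This raises a basic question: can classically linked quantum processors beat the *best* use of a single processor by more than their number? The question has become concrete, since processors can now exchange measurement outcomes in the middle of a circuit [5], and numerical work suggests that this helps in learning [6].

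The time-sharing argument has a gap in the quantum setting. A processor that waits for a message may hold a state that cannot be written to classical memory. The state may also depend on measurement outcomes that will not recur, so that it cannot be prepared again.

Our first contribution is to show that this gap gives an exponential speedup. We describe a protocol in which each processor measures part of its register, takes part in one classical synchronization, and measures the rest. Repeating it solves a decision problem that is exponentially hard for any smaller number of the same processors.

Our second contribution is a law for arbitrary networks. Regard the processors of one network as items and those of another as bins, with sizes equal to their qubit counts. A packing gives a simulation. We prove that there is no efficient simulation unless a packing exists after every item is shrunk by logarithmically many qubits. Thus a network may fail to simulate another even though it has both wider processors and more qubits in total.

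The closest lower bounds that we know concern a single machine. Hao, Huang and Liu [7] and Gao, Ji and Xie [8] prove query–space trade-offs for short outputs. Their gaps are polynomial, and they count classical and quantum memory together. Proofs of quantum memory [9] use an interactive verifier and bound the total number of stored qubits, losing a constant or polynomial factor. Circuit cutting [10] gives simulations with exponential overhead, but no lower bound against other methods. No bound on total memory can give the packing law, for which one must exclude that a state is spread over the spare qubits of several processors.

Our task builds on the claw test of Brakerski, Koppula, Vazirani and Vidick [11]. Arora et al. [12] let the hash in that test depend on a measured label in order to study quantum depth. We let it depend on the labels of all processors. The proof uses the Fourier view of random oracles [13], the telescoping behind measure-and-reprogram [14], the hybrid method [15], and the device of replacing a quantum memory by a guess [16]. The new steps show that each claw must reside in one processor and that these locations form a packing.

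Section II defines the model. Section III gives the protocol and the main lower bound. Section IV derives the separation for decision problems, and Section V discusses what remains open.

## II. Networks of classically linked quantum processors

The input is a table of bits, accessed through the oracle $O|z,b\rangle=|z,b\oplus\mathrm{table}(z)\rangle$. Addresses $z$ outside the table hold $0$. A *network* $\mathbf S=(S_1,\dots,S_m)$ has $m$ processors, and processor $j$ has a register of $S_j$ qubits, initially in $|0\rangle$. A protocol is a finite sequence of steps, each chosen as an arbitrary function of the public transcript. There are two kinds of step.

1. In a *local step*, one processor applies any instrument to its register and broadcasts the outcome.
2. In a *query*, one processor applies an isometry $W$ from its register into the query register and any finite scratch space. It then applies $O$, followed by an instrument that maps back into its register, and broadcasts the outcome.

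The output is a function of the transcript. The cost $T$ is the largest total number of queries on any branch.

A processor may therefore query the whole table in superposition. Its width limits only what it keeps between queries. This freedom strengthens the lower bounds. Our algorithms use no scratch space, and their addresses consist of classical bits and qubits of the querying processor.

**Definition 1.** Let $\Delta\ge0$ be an integer. The network $\mathbf N=(N_1,\dots,N_Q)$ *$\Delta$-packs* into $\mathbf S$ if some map $\pi:[Q]\to[m]$ satisfies
$$\sum_{i:\,\pi(i)=j}\max\{N_i-\Delta,0\}\le S_j\qquad\text{for all }j.$$
It *packs* into $\mathbf S$ if it $0$-packs.

**Proposition 1.**

(a) If $\mathbf N$ packs into $\mathbf S$, then $\mathbf S$ runs every protocol of $\mathbf N$ with the same total work.

(b) Suppose a protocol consists of jobs that each start from a reset register and receive no message while running. Then one processor of width $\max_iN_i$ runs it with the same total work.

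*Proof.* For (a), processor $\pi(i)$ hosts register $i$. For (b), run the jobs in the order of their starting times. Each depends only on jobs that started earlier. ∎

**Remark.** QUDIO has the form in (b), so its speedup over the best single-processor method is at most $Q$. The superlinear factor in [1] is measured against QUDIO itself with $Q=1$, and the two statements are consistent. To beat every single-processor method by more than $Q$, a message must reach a processor that is holding a quantum state.

## III. Accelerate a sampling task by one synchronization

Fix $\mathbf N$ with $4\le N_i\le N$, and put $n_i=N_i-1$. Let $X_1,\dots,X_Q$ be disjoint copies of $\{0,1\}^{n_i}$, with union $X$, and let $Y_1,\dots,Y_Q$ be sets of *labels*. The data are functions
$$f_i:X_i\to Y_i\cup\{\perp\},\qquad h:(Y_1\times\dots\times Y_Q)\times X\to\{0,1\}.$$
Every processor may query all the data.

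An output consists of labels $a=(a_1,\dots,a_Q)$ and strings $d_i\in\{0,1\}^{n_i}$. If every $a_i$ has exactly two preimages $u_i,v_i$, called its *claw*, the *score* is
$$\mathrm{sc}(a,d)=\prod_{i=1}^Q(-1)^{d_i\cdot(u_i\oplus v_i)+h(a,u_i)+h(a,v_i)}.\tag{1}$$
Otherwise the score is $0$. The task is to achieve a large expected score.

### A. The protocol

Call $f_i$ *regular* if $Y_i=\{0,1\}^{n_i-3}$ and every label has exactly two preimages. We store it as a flag bit and $n_i-3$ label bits for each point.

> **Algorithm 1.**
>
> 1. Processor $i$ prepares the uniform superposition over $X_i$ and applies one Grover iteration for the flag.
> 2. It measures the label $a_i$ one bit at a time, using its spare qubit.
> 3. The server collects the labels and broadcasts $a$.
> 4. Processor $i$ applies the phase $(-1)^{h(a,x)}$.
> 5. It measures in the Hadamard basis and reports the outcome $d_i$.

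Each processor uses $N_i$ qubits and fewer than $N_i$ queries. Exactly a quarter of the points are labelled, so step 1 gives the uniform superposition over them. Step 2 leaves $(|u_i\rangle+|v_i\rangle)/\sqrt2$. The amplitude of $d_i$ is then proportional to
$$(-1)^{d_i\cdot u_i+h(a,u_i)}+(-1)^{d_i\cdot v_i+h(a,v_i)}.$$
Hence every factor in (1) equals $1$.

Now use the noise model of [1], in which after each layer a processor's register is replaced by the maximally mixed state with some probability. The *fidelity* of a run is the probability that no replacement occurs on any processor.

Suppose processor $i$ suffers a replacement. The rest of step 1 is unitary and preserves the maximally mixed state, and steps 2–4 use $x$ only as a control. So $d_i$ is uniform given all other outputs. Since $u_i\ne v_i$, the score then averages to zero. The expected score therefore equals the fidelity.

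### B. The lower bound

A distribution on data is *admissible* if it has the following properties.

- The functions $f_1,\dots,f_Q,h$ are independent, and $h$ is uniform.
- The law of $f_i$ is invariant under permutations of $X_i$.
- We have $|Y_i|\le2^{n_i}$, and $f_i$ equals $\perp$ on at least half of $X_i$.

Uniformly random regular data are admissible. In the next theorem, the encoding of $f_i(x)$ as bits is arbitrary and may depend on $x$. The proof is in Appendix A.

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Suppose $\mathbf N$ does not $\Delta$-pack into $\mathbf S$. For every admissible distribution, every protocol on $\mathbf S$ with at most $T$ queries, where $T\ge1$, and every function $\sigma$ of the transcript with $|\sigma|\le1$,
$$\big|\mathbb E[\sigma\cdot\mathrm{sc}]\big|\le C\,T^3Qm\,2^{-c\Delta}.$$

The idea is to examine the network when it queries $h(a,\cdot)$. Its state must then contain all the claws. Collisions are hard to find, so as a function of one claw $\{u,v\}$ the state is nearly of the form $\alpha(u)+\alpha(v)$. The links are classical, so the state is also a product over the processors. We show that a function with both properties can vary in only one tensor factor. This assigns each claw to one processor, and a dimension count shows that the assignment is a $\Delta$-packing.

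**Remark.** The separation holds for a random oracle. Take $|Y_i|=2^{n_i-2}$, and let each $f_i(x)$ independently be $\perp$ with probability $3/4$ and a uniform label otherwise. Encode a label by prefixing $00$, and encode $\perp$ at each point by an independent random string with a different prefix. The table is then uniformly random.

Conditioning on an event of probability at least $1-\sum_ie^{-2^{n_i}/8}$ makes this law admissible, so Theorem 1 holds up to that error. On $\mathbf N$, replace the Grover iteration by a measurement of the prefix, and output a uniform $d_i$ if the prefix is not $00$. Processor $i$ obtains a claw with probability $\frac14(1-2^{-n_i})^{2^{n_i}-1}\ge1/(4e)$. The expected score is thus at least $(4e)^{-Q}$. Two $N$-qubit processors achieve a constant score, and one needs $2^{\Omega(N)}$ queries to do so.

## IV. Accelerate a decision problem

Fix $0<q\le1$ and put $R=\lceil80N/q^4\rceil$. An input to the problem $\mathcal P(\mathbf N,q)$ consists of $R$ sets of regular data and one more table $g$. This table is indexed by lists of $R$ outputs, one for each data set. A list *passes* if its mean score is at least $q/2$. It is promised that $g$ is either identically zero or the indicator of the passing lists. The task is to decide which.

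**Theorem 2.** There is an absolute constant $c>0$ such that the following holds.

(a) The network $\mathbf N$ solves $\mathcal P(\mathbf N,q)$ on every input with probability at least $0.99$. It uses $O(N^2/q^4)$ queries per processor and $\mathrm{poly}(N,Q,1/q)$ other operations. This remains true under depolarizing noise if Algorithm 1 has fidelity at least $q$.

(b) Suppose $\mathbf N$ does not $\Delta$-pack into $\mathbf S$. Every protocol on $\mathbf S$ that solves $\mathcal P(\mathbf N,q)$ on every input with probability at least $2/3$ has cost
$$T\ge\frac{c\,q\,2^{c\Delta}}{Qm}.$$

The proof is in Appendix B. Taking $q=1$ gives three consequences.

**Corollary 1.** Let $Q\ge2$ and $0<\epsilon<1$.

(a) Some problem is solved in time $\mathrm{poly}(N,Q)$ by $Q$ processors of $N$ qubits, but needs $2^{\Omega(\epsilon N)}/O(Q^2)$ queries on any $Q-1$ processors of at most $(2-\epsilon)N$ qubits each.

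(b) The same problem needs $2^{\Omega(\epsilon N)}/O(Q)$ queries on one processor of at most $(1-\epsilon)QN$ qubits.

(c) Fix vectors $\mathbf k,\mathbf l$ of positive integers and let $\lambda\to\infty$. Every problem solvable with $\mathrm{poly}(\lambda)$ queries on $\lambda\mathbf k$ is solvable with $\mathrm{poly}(\lambda)$ queries on $\lambda\mathbf l$ if and only if $\mathbf k$ packs into $\mathbf l$.

*Proof.* For (a) and (b), take $\Delta=\lfloor\epsilon N/3\rfloor$. In (a) no bin holds two shrunken items, and in (b) the bin does not hold all $Q$. For (c), one direction is Proposition 1. If $\mathbf k$ has $Q$ entries and does not pack into $\mathbf l$, every assignment of $\lambda\mathbf k$ overfills some bin by at least $\lambda$. Take $\Delta=\lfloor\lambda/(2Q)\rfloor$. ∎

By (a), each additional processor can give an exponential speedup. For fixed $\epsilon$ and polynomial $Q$, the order of the exponent is optimal for this problem, since reading all the $f_i$ solves it with $2^N\mathrm{poly}(N,Q)$ queries. By (b), the qubits of processors that are never entangled can be worth almost their full sum. By (c), the comparison between networks of fixed proportions is exactly bin packing.

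**Remark.** The problem can be posed as variational training. Set a qubit to the answer of the protocol, rotate it by $R_Y(\theta)$, and take $\langle Z\rangle$ as the loss. The loss is $\beta\cos\theta$ with $|\beta|\ge0.98$, and the sign of $\beta$ gives the answer. Any $\theta$ with negative loss reveals that sign. So the lower bound applies to every optimizer for this loss.

## V. Discussion and conclusion

Classically linked quantum processors give at most a linear speedup when they communicate only between circuits. When they communicate during circuits, the speedup can be exponential, and bin packing determines when one network can replace another.

Three limits remain. First, the results are in the query model, and the problem was built for the separation. We do not claim a superlinear speedup for the usual losses in chemistry or classification. Second, the constant $c$ is small and we have not optimized it. Third, the theorems are silent when a packing fails by only logarithmically many qubits per processor. It would be interesting to know whether a shortage of one qubit can already cost superpolynomial time.

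## Appendix A: The proof of Theorem 1

Appendix A.1 fixes notation. Appendix A.2 states two lemmas and proves the theorem. The lemmas are proved in Appendices A.3 and A.4.

### 1. Basic notations and concepts

By refining outcomes and adding dummy queries, we may assume that each outcome has one Kraus operator and that every branch makes exactly $T$ queries. The unnormalized state $\psi_w$ after a transcript $w$ is then a product vector over the processors.

Call $i$ *large* if $N_i>\Delta$, so that $n_i\ge\Delta$. A set $I$ of large indices *overloads* processor $j$ if $\sum_{i\in I}(N_i-\Delta)>S_j$. By hypothesis, every assignment of the large indices to processors overloads one of them. Put
$$\kappa=8T^22^{-\Delta/2}.$$

**Modified runs.** Let $C_a=\bigcup_if_i^{-1}(a_i)$. For $s\in\{0,1\}^X$, let $O_{a,s}$ be the oracle in which $h(a,x)$ is replaced by $h(a,x)\oplus s(x)$ for all $x\in C_a$.

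Let $\tau$ be a complete transcript and $a$ its output labels. Write $A_\tau(s)$ for the final unnormalized state along $\tau$ when all queries use $O_{a,s}$, and put $A^0_\tau=A_\tau(0)$. For $1\le t\le T$, define $A_\tau^t(s)$ by using $O$ before query $t$, the contraction $(O_{a,s}-O)/2$ at query $t$, and $O_{a,s}$ afterwards. Telescoping gives
$$A_\tau(s)=A_\tau^0+2\sum_{t=1}^TA_\tau^t(s).\tag{A1}$$

For a vector-valued function $F$ of a uniform $s$, put
$$\|F\|^2=\mathbb E_s\|F(s)\|^2,\qquad\hat F(J)=\mathbb E_s\,(-1)^{\sum_{x\in J}s(x)}F(s).$$
For the functions above, the coefficients vanish unless $J\subseteq C_a$. We write $F^L$ for the part of the Fourier expansion with $J\supseteq L$.

**Configurations.** Fix $0\le t\le T$ and $1\le t'\le T$. A *configuration* is a tuple $\omega=(f,h,w,a)$. Here $w$ is a transcript at which query $t'$ is about to be made, and every $a_i$ has exactly two preimages $u_i,v_i$. For a function $\Phi$ of configurations, put
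$$\langle\Phi\rangle=\sum_\omega\Pr[f,h]\,\Phi(\omega).$$

Let $F_\omega=\bigoplus_\tau A_\tau^t$ and $G_\omega=\bigoplus_\tau A_\tau^{t'}$, where $\tau$ ranges over the extensions of $w$ with output labels $a$. Define the *weight* of $\omega$ and the total weight by
$$\mu(\omega)=\sum_{J\subseteq C_a}\|\hat F_\omega(C_a\setminus J)\|\,\|\hat G_\omega(J)\|,\qquad\Gamma=\langle\mu\rangle.$$
The weight of a set $E$ of configurations is $\langle\mu1_E\rangle$.

Let $\Pi_a$ project onto the addresses of the entries $h(a,\cdot)$. Put $\phi_\omega=\Pi_aW_w\psi_w$, where $\psi_w$ comes from the unmodified run and $W_w$ is the isometry of the query. This is a product vector in a space $\mathcal H_1\otimes\dots\otimes\mathcal H_m$ that depends only on $(w,a)$ and has $\dim\mathcal H_j\le2^{S_j}$. For the querying processor, $\mathcal H_j$ is the range of $\Pi_aW_w$.

Since $O_{a,s}-O=(O_{a,s}-O)\Pi_a$, we have $G_\omega=B_\omega\phi_\omega$. The contraction $B_\omega$ applies $(O_{a,s}-O)/2$, finishes the protocol with $O_{a,s}$, and keeps the transcripts with output labels $a$. Let $\tilde B_\omega$ be $B_\omega$ followed by the projection onto those $J$ that meet $\{u_i,v_i\}$ for every large $i$.

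The projectors $\Pi_a$ are mutually orthogonal. Using this at queries $t$ and $t'$, and Cauchy–Schwarz, gives
$$\langle\|F\|^2\rangle\le1,\qquad\langle\|\phi\|^2\rangle\le1,\qquad\mu\le\|F\|\|G\|\le\|F\|\|\phi\|.\tag{A2}$$
For $t=0$, the first bound is the normalization of the unmodified run.

**Fibers.** Put $X_i'=f_i^{-1}(\{\perp,a_i\})$, a set of at least $2^{n_i-1}+2$ points. For $Z\subseteq X_i'$, write $F[Z]$ for the function obtained when $Z$ receives the label $a_i$ and the rest of $X_i'$ receives $\perp$. The definition of $F$ makes sense for every $Z$. Put
$$\partial_iF=F[\{u_i,v_i\}]-F[\{u_i\}]-F[\{v_i\}]+F[\emptyset],$$
and use the same notation for $G$ and $\phi$.

The *$I$-fiber* of $\omega$ consists of the configurations obtained by moving claw $i$ to any pair in $X_i'$, for each $i\in I$. We write $i$-fiber when $I=\{i\}$. The $I$-fibers partition the configurations, and each is a product of sets of pairs. By admissibility, $\Pr[f,h]$ is constant on each fiber.

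### 2. Proof details

The first lemma collects the consequences of making few queries.

**Lemma 1.** Assume $\kappa\le1$. Let $i$ be large and $\delta>0$.

(a) Each of $\langle\|\partial_iF\|^2\rangle$, $\langle\|\partial_iG\|^2\rangle$ and $\langle\|\partial_i\phi\|^2\rangle$ is at most $\kappa^2$.

(b) A set that contains at most a fraction $\eta$ of every $i$-fiber has weight at most $12(\sqrt\eta+\kappa)$.

(c) The set where $\|\tilde B\phi\|\le\delta\|\phi\|$ has weight at most $\delta+Q\kappa$.

(d) Fix a nonempty set $I$ of large indices, an $I$-fiber, and a subspace $V\subseteq\bigotimes_j\mathcal H_j$. The fraction of the fiber on which $\|\tilde B_\omega|_V\|\ge\delta/2$ is at most
$$4\delta^{-2}\dim V\prod_{i\in I}\big(16T^22^{-n_i}\big).$$

The second lemma is where the absence of entanglement enters.

**Lemma 2.** Let $U$ be a set of $M\ge3$ points and let $M^{-1/2}\le\varepsilon\le1$. For distinct $u,v\in U$, let $\phi(u,v)$ be a product vector in $\bigotimes_{j=1}^m\mathcal H_j$. Suppose that for some function $\alpha$ and a uniform pair of distinct points,
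$$\mathbb E\|\phi(u,v)\|^2\le1,\qquad\mathbb E\|\phi(u,v)-\alpha(u)-\alpha(v)\|^2\le\varepsilon^2.$$
Then there are an index $j$ and a unit vector $\xi\in\bigotimes_{l\ne j}\mathcal H_l$ such that
$$\mathbb E\,\mathrm{dist}\big(\phi(u,v),\mathcal H_j\otimes\xi\big)\le C_0\,m\,\varepsilon^{1/64},$$
where $C_0$ is an absolute constant.

*Proof of Theorem 1.*

**Reduction to the total weight.** For fixed $f,a,s$, the change from $O$ to $O_{a,s}$ preserves the law of $h$. It multiplies the score of an output with labels $a$ by $(-1)^{\sum_{x\in C_a}s(x)}$. Make this substitution separately for each $\tau$, average over $s$, and apply Parseval's identity. This gives
$$|\mathbb E[\sigma\cdot\mathrm{sc}]|\le\mathbb E_{f,h}\sum_\tau\sum_{J\subseteq C_a}\|\hat A_\tau(C_a\setminus J)\|\,\|\hat A_\tau(J)\|,$$
where $\tau$ ranges over the transcripts whose labels all have two preimages.

Expand both factors by (A1). The term $(t,t')=(0,0)$ vanishes because $C_a\ne\emptyset$, and the term $(t,0)$ equals the term $(0,t)$. Applying Cauchy–Schwarz to the transcripts with the same $(w,a)$ gives
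$$|\mathbb E[\sigma\cdot\mathrm{sc}]|\le4(T+1)^2\max_{t,t'}\Gamma.\tag{A3}$$

Fix $t,t'$ with $\Gamma>0$. By (A2), $\Gamma\le1$. Set
$$\Lambda=\frac{100\,TQm}{\Gamma},\qquad\delta=\Lambda^{-1},\qquad K=\Lambda^8,\qquad\rho=(C_0m\kappa^{1/128})^{1/4}.$$
By (A3), it suffices to prove $2^\Delta<\Lambda^{C_1}$ for an absolute constant $C_1$. Suppose not. If $C_1$ is large enough, then
$$\kappa\le\Lambda^{-6},\qquad\rho\le\Lambda^{-3},\qquad128K^2T^2\delta^{-2}2^{-\Delta}\le\Lambda^{-3}.\tag{A4}$$
We derive a contradiction.

**Each claw has a home.** Fix a large $i$. In an $i$-fiber, let $r^2$ be the average of $\|\phi\|^2$, so that $\langle r^2\rangle\le1$. Discard the fibers where $r=0$ or where the average of $\|\partial_i\phi\|^2$ exceeds $\kappa r^2$. By Lemma 1(a), they contribute at most $\kappa$ to $\langle\|\phi\|^2\rangle$. By (A2), their weight is at most $\sqrt\kappa$.

In every other fiber, apply Lemma 2 to $\phi/r$ with $\varepsilon=\sqrt\kappa$ and $\alpha(u)=(\phi[\{u\}]-\frac12\phi[\emptyset])/r$. Note that $\kappa\ge1/|X_i'|$. We obtain a processor $j$ and a vector $\xi$ for which $\mathrm{dist}(\phi,\mathcal H_j\otimes\xi)$ has average at most $\rho^4r$. Call $j$ the *home* of claw $i$ on this fiber, and denote it by $\pi_i(\omega)$.

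Discard the configurations where this distance exceeds $\rho^2r$. By Markov's inequality and Lemma 1(b), their weight is at most $12(\rho+\kappa)$. Also discard those with $\|\phi\|\le\rho r$, whose weight is at most $\rho$ by (A2). The rest satisfy $\phi\ne0$ and $\mathrm{dist}(\phi,\mathcal H_j\otimes\xi)\le\rho\|\phi\|$.

Call $\omega$ *good* if it is discarded for no large $i$ and satisfies $\|\tilde B\phi\|>\delta\|\phi\|$. By Lemma 1(c) and (A4), the other configurations have weight at most $\delta+27Q\Lambda^{-3}\le\Gamma/2$.

Measure the distance between nonzero vectors by the sine of the angle between their lines, which is the trace distance of the corresponding states. This distance obeys the triangle inequality, is subadditive under tensor products, and does not increase when factors are dropped. Good configurations have two properties.

- **(P1)** If two good configurations lie in one $i$-fiber with home $j$, then the tensor products of their factors other than $j$ are within distance $2\rho$.
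- **(P2)** If $\omega$ is good and $\mathrm{dist}(\phi_\omega,V)\le\frac\delta2\|\phi_\omega\|$, then $\|\tilde B_\omega|_V\|\ge\delta/2$.

Let $\nu$ be the probability distribution on good configurations proportional to $\Pr[f,h]\mu(\omega)$. Call $\omega$ *$i$-heavy* if $\nu(\omega)$ exceeds $K$ times the average of $\nu$ on its $i$-fiber. Such configurations form at most a fraction $1/K$ of each $i$-fiber. Lemma 1(b) gives
$$\nu(i\text{-heavy})\le24(K^{-1/2}+\kappa)/\Gamma\le\Lambda^{-3}.\tag{A5}$$

To *resample claw $i$* means to draw a new configuration from $\nu$ conditioned on the current $i$-fiber. If $\omega\sim\nu$ and $\omega'$ is the result, the pair $(\omega,\omega')$ is exchangeable.

**Resampling preserves the homes.** Let $i\ne k$ be large, and resample claw $i$. We claim that
$$\Pr[\pi_k(\omega)\ne\pi_k(\omega')]\le6\Lambda^{-3}.\tag{A6}$$
If these two homes differ, one of them differs from $\pi_i(\omega)=\pi_i(\omega')$. By exchangeability, it suffices to bound by $3\Lambda^{-3}$ the probability of the event
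$$\mathcal E:\quad\pi_k(\omega)\notin\{\pi_i(\omega),\pi_k(\omega')\}.$$

Work in an $\{i,k\}$-fiber. Write $\omega=(y,z)$ and $\omega'=(y',z)$, where $y,y'$ are positions of claw $i$ and $z$ is the position of claw $k$. Each row $\{(y,\cdot)\}$ is a $k$-fiber. Choose a good reference configuration in every row that has one. Let $j$ be the home of claw $k$ in row $y$.

On $\mathcal E$, property (P1) applies three times.

- The factors of $\phi_\omega$ other than $j$ are jointly within $2\rho$ of those of the reference in row $y$.
- Factor $j$ of $\phi_\omega$ is within $2\rho$ of factor $j$ of $\phi_{\omega'}$, since $j\ne\pi_i(\omega)$.
- The latter is within $2\rho$ of factor $j$ of the reference in row $y'$, since $j\ne\pi_k(\omega')$.

Thus $\phi_\omega$ is within $6\rho\le\delta/2$ of a line that depends on $(y,y')$ but not on $z$. By (P2) and Lemma 1(d) with $I=\{k\}$, for each $(y,y')$ this holds for at most a fraction $64T^2\delta^{-2}2^{-\Delta}$ of the $z$.

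Let $D_i$ and $D_k$ be the numbers of positions of the two claws. If $\omega$ is not $k$-heavy and $\omega'$ is not $i$-heavy, the triple $(y,z,y')$ has probability at most $\nu(\text{row }y)\,K^2/(D_iD_k)$. Sum over these triples and over all fibers, and use (A4). Adding the two heavy events by (A5) gives $\Pr[\mathcal E]\le3\Lambda^{-3}$. This proves (A6).

**No processor is overloaded.** Fix $j$ and draw $\omega_0\sim\nu$. Go through the large indices in order, and resample claw $i$ if its current home is $j$. Since $\pi_i$ is constant on $i$-fibers, every intermediate configuration has law $\nu$. Let $\omega_*$ be the last one.

Say that the process *fails* if some step changes a home, or if some step $i$ ends at an $i$-heavy configuration. By (A5) and (A6), this has probability at most $(6Q^2+Q)\Lambda^{-3}$.

Fix an $\omega_0$ for which $I=\{i:\pi_i(\omega_0)=j\}$ overloads $j$. Then $I$ is nonempty. If the process does not fail, exactly the claws in $I$ are resampled. The endpoint lies in the $I$-fiber of $\omega_0$ and determines the whole path. Each endpoint is therefore reached without failure with probability at most $K^{|I|}$ divided by the size of that fiber.

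Let $V$ be $\mathcal H_j$ tensored with the other factors of $\phi_{\omega_0}$. If the process does not fail, (P1) puts $\phi_{\omega_*}$ within relative distance $2Q\rho\le\delta/2$ of $V$. By (P2) and Lemma 1(d), the probability of not failing, given $\omega_0$, is at most
$$4\delta^{-2}2^{S_j}\prod_{i\in I}\big(16KT^22^{-n_i}\big)\le4\delta^{-2}\big(32KT^22^{-\Delta}\big)^{|I|}\le\Lambda^{-3}.$$
The first inequality uses $S_j<\sum_{i\in I}(n_i+1-\Delta)$, and the second uses (A4).

It follows that the homes overload $j$ with $\nu$-probability at most $8Q^2\Lambda^{-3}<1/m$. But the homes of every good configuration overload some processor. This contradiction proves the theorem. ∎

### 3. Proof of Lemma 1

We use a version of the hybrid argument [15] for several points.

**Lemma 3.** Let $P_x$ be mutually orthogonal projectors. For a set $L$ of points, let
$$\Psi(L)=V_TO_T(L)\cdots V_1O_1(L)V_0\,\xi,\qquad O_k(L)=O_k+\sum_{x\in L}E_{k,x}P_x.$$
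Assume that $\|\xi\|=1$, that all $V_k$ and $O_k(L)$ are contractions, and that $\|E_{k,x}\|\le2$. Let $x_1,\dots,x_r$ be distinct random points. Suppose that, given the others, $x_l$ takes each value with probability at most $1/M_l$. Then
$$\mathbb E\Big\|\sum_{L\subseteq\{x_1,\dots,x_r\}}(-1)^{|L|}\Psi(L)\Big\|^2\le\prod_{l=1}^r\frac{4T^2}{M_l}.$$

*Proof.* Expand the products. Up to sign, the alternating sum consists of the terms in which every $x_l$ occurs. Group these terms by the time at which each $x_l$ first occurs. There are at most $T^r$ groups.

Within a group, the factor at a first occurrence is $E_{k,x_l}P_{x_l}$. At every other time the factors sum to the contraction $O_k(L)$, where $L$ is the set of points already seen. So the vector $\zeta$ on which $P_{x_l}$ first acts depends only on the points seen earlier. Given those points, $\mathbb E\|E_{k,x_l}P_{x_l}\zeta\|^2\le4\|\zeta\|^2/M_l$.

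Apply this bound from the last first occurrence backwards. Each group has mean square norm at most $\prod_l(4/M_l)$, and Minkowski's inequality finishes the proof. ∎

To apply the lemma, keep the transcript in a coherent register, so that instruments become isometries. Let $P_x$ project onto the addresses of the bits of $f(x)$ and of the entries $h(\cdot,x)$. For fixed $s$, the contractions $O$, $O_{a,s}$ and $(O_{a,s}-O)/2$ commute with every $P_x$. Giving the point $x$ a label changes them only on the range of $P_x$. Hence they have the form required by Lemma 3.

*Proof of (a).* Fix a label $y\in Y_i$ with two preimages. Condition on $s$ and on all the data except the position of its claw, which is then uniform in $X_i'$.

The direct sum of $F_\omega(s)$ over all $(w,a)$ with $a_i=y$ has the form in Lemma 3. For $t\ge1$, insert the contraction $\sum_{a:\,a_i=y}|a\rangle\otimes\Pi_a$ just before the oracle at query $t$. Control that query and the later ones on the recorded $a$, and finally project onto the outputs that agree with it. For $t=0$, project the unmodified run onto the outputs with $a_i=y$. The same construction covers $G$, and stopping after the insertion covers $\phi$.

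Lemma 3 with $r=2$ bounds the contribution of $y$ by $(8T^22^{-n_i})^2$. There are at most $2^{n_i}$ labels, so the total is at most $64T^42^{-n_i}\le\kappa^2$.

*Proof of (b).* Order claw $i$ at random as $(u,v)$, and include this choice in $\langle\cdot\rangle$. The function $F[Z]$ does not depend on $s(u)$ when $u\notin Z$. Therefore
$$\|F^{\{u,v\}}\|\le\|\partial_iF\|,\qquad\|F^{\{u\}}-F[\{u\}]^{\{u\}}\|\le\|\partial_iF\|,\tag{A7}$$
and likewise for $G$.

Put $\beta(u)=\|F[\{u\}]^{\{u\}}\|$ and $\beta'(v)=\|G[\{v\}]^{\{v\}}\|$. Within a fiber, each depends on one point only. By (A2), (A7) and (a), both $\langle\beta^2\rangle$ and $\langle\beta'^2\rangle$ are at most $(1+\kappa)^2\le4$.

Split the sum defining $\mu$ according to $J\cap\{u,v\}$, and apply Cauchy–Schwarz to each of the four parts. The parts where this intersection is empty or full contribute at most $\kappa$ each to $\langle\mu\rangle$. The other two are exchanged by the ordering, and are bounded by
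$$\|F^{\{u\}}\|\|G^{\{v\}}\|\le\beta(u)\beta'(v)+\beta(u)\|\partial_iG\|+\|\partial_iF\|\|G\|.$$
Hence $\langle\mu1_E\rangle\le8\kappa+2\langle\beta(u)\beta'(v)1_E\rangle$ for every set $E$.

In a fiber, the law of $(u,v)$ is at most twice the product of its marginals. If $E$ contains at most a fraction $\eta$ of the fiber, Cauchy–Schwarz gives
$$\mathbb E[\beta(u)\beta'(v)1_E]\le\sqrt{2\eta\;\mathbb E\beta^2\;\mathbb E\beta'^2}.$$
Summing over fibers, again by Cauchy–Schwarz, yields $\langle\mu1_E\rangle\le8\kappa+8\sqrt{2\eta}$.

*Proof of (c).* If $J$ misses a large claw, then $C_a\setminus J$ contains it. By (A7),
$$\mu\le\|F\|\|\tilde B\phi\|+\sum_{i\text{ large}}\|\partial_iF\|\|G\|.$$
Now apply (A2) and (a).

*Proof of (d).* Fix a unit vector $\xi\in V$. Choose $\omega$ uniformly in the fiber, order each claw at random, and put $L=\{v_i:i\in I\}$.

If $v_i$ loses its label, then $B\xi$ no longer depends on $s(v_i)$. Consider the alternating sum of $B\xi$ over the subsets of $L$ that keep their labels. Up to sign, its Fourier part with $J\supseteq L$ equals $(B_\omega\xi)^L$. Condition on $s$ and on the points $u_i$, and apply Lemma 3 to that sum. We get
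$$\mathbb E\|(B_\omega\xi)^L\|^2\le\prod_{i\in I}\big(8T^22^{-n_i}\big).$$

Every $J$ kept by $\tilde B_\omega$ contains at least one of the $2^{|I|}$ possible sets $L$. Hence $\mathbb E\|\tilde B_\omega\xi\|^2\le\prod_{i\in I}(16T^22^{-n_i})$. Sum over an orthonormal basis of $V$ and apply Markov's inequality. ∎

### 4. Proof of Lemma 2

First consider two factors $\mathcal A\otimes\mathcal B$. Call a subspace of the form $\xi\otimes\mathcal B$ or $\mathcal A\otimes\xi$ a *slice*. On two copies of the space, let $\Sigma_{\mathcal A}$ and $\Sigma_{\mathcal B}$ swap the respective factors. Put
$$P=\tfrac14(1-\Sigma_{\mathcal A})(1-\Sigma_{\mathcal B}),\qquad[\gamma,\gamma']=P(\gamma\otimes\gamma').$$
The operator $P$ is a projector, and the bracket is symmetric and bilinear. The bracket vanishes when both vectors lie in one slice. In particular, $[\gamma,\gamma]=0$ for every product vector $\gamma$.

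**Claim.** Let $\gamma,\gamma'$ be independent and identically distributed, with finite support. If $\mathbb E\|\gamma\|^2\le1$ and $\mathbb E\|[\gamma,\gamma']\|^{1/2}\le\theta$, then some slice $V$ satisfies $\mathbb E\,\mathrm{dist}(\gamma,V)\le2\theta^{1/4}$.

*Proof.* Put $p=\mathbb E\|\gamma\|^{1/2}$, which we may assume is positive. Reading $0/0$ as $0$, define the density matrix
$$\varrho=p^{-1}\,\mathbb E\big[|\gamma\rangle\langle\gamma|/\|\gamma\|^{3/2}\big].$$
Let $x=\|\varrho_{\mathcal A}\|_2$ and $y=\|\varrho_{\mathcal B}\|_2$ be the Hilbert–Schmidt norms of its marginals, and assume $x\ge y$. Since $\|[\gamma,\gamma']\|\le\|\gamma\|\|\gamma'\|$,
$$1-x^2-y^2+\|\varrho\|_2^2=4\,\mathrm{Tr}[P(\varrho\otimes\varrho)]\le4\theta/p^2.\tag{A8}$$

We also have $\|\varrho\|_2\ge x+y-1$, a case of Audenaert's inequality [17]. To see it, take the trace of $\varrho$ against the positive operator $(1-\varrho_{\mathcal A}/x)\otimes(1-\varrho_{\mathcal B}/y)$ and use Cauchy–Schwarz.

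If $x+y\ge1$, the left side of (A8) is thus at least $2(1-x)(1-y)$. If $x+y<1$, it is at least $1-x(x+y)\ge1-x$. In both cases it is at least $(1-x)^2$, so $p(1-x)\le2\sqrt\theta$.

The largest eigenvalue of $\varrho_{\mathcal A}$ is at least $x^2$. Let $\xi$ be a corresponding eigenvector and put $V=\xi\otimes\mathcal B$. Then
$$\mathbb E\big[\mathrm{dist}(\gamma,V)^2/\|\gamma\|^{3/2}\big]\le p(1-x^2)\le4\sqrt\theta.$$
Cauchy–Schwarz and $\mathbb E\|\gamma\|^{3/2}\le1$ give the claim. ∎

We now prove the lemma. For distinct $u,v$, expanding the square gives
$$\mathbb E\|\alpha(u)+\alpha(v)\|^2\ge\Big(2-\frac2{M-1}\Big)\mathbb E\|\alpha\|^2.$$
So $\mathbb E\|\alpha\|^2\le(1+\varepsilon)^2\le4$. Set $\phi(u,u)=0$, and from now on take $u,u',v,v'$ independent and uniform. Put $b(u,v)=\alpha(u)+\alpha(v)$ and $e=\phi-b$. Then $\mathbb E\|e\|^2\le\varepsilon^2+16/M\le17\varepsilon^2$.

Fix the cut between $\mathcal H_j$ and the other factors. Since $[\phi,\phi]=0$, we have $[b,b]=[e,e]-2[\phi,e]$, and hence $\mathbb E\|[b,b]\|=O(\varepsilon)$.

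Let $\gamma=\alpha(u)-\alpha(u')$ and $\gamma'=\alpha(v)-\alpha(v')$. They are independent and identically distributed. The alternating sum of $[b,b]$ over the four pairs in $\{u,u'\}\times\{v,v'\}$ equals $2[\gamma,\gamma']$. Thus $\mathbb E\|[\gamma,\gamma']\|^{1/2}=O(\varepsilon^{1/2})$. Applying the claim to $\gamma/4$ gives a slice $V$ with $\mathbb E\,\mathrm{dist}(\gamma,V)=O(\varepsilon^{1/8})$.

Next put $\phi=\phi(u,v)$, $\phi'=\phi(u',v')$ and $\zeta=\phi-\phi'$. Then
$$\zeta=\gamma+\gamma'+e(u,v)-e(u',v'),$$
so $\mathbb E\,\mathrm{dist}(\zeta,V)=O(\varepsilon^{1/8})$. If $\zeta_0$ is the projection of $\zeta$ onto $V$, then
$$-2[\phi,\phi']=[\zeta,\zeta]=[\zeta-\zeta_0,\zeta+\zeta_0].$$
Therefore $\|[\phi,\phi']\|\le\|\zeta\|\,\mathrm{dist}(\zeta,V)$, and Cauchy–Schwarz gives $\mathbb E\|[\phi,\phi']\|^{1/2}=O(\varepsilon^{1/16})$. A second use of the claim gives a slice $V_j$ with
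$$\mathbb E\,\mathrm{dist}(\phi,V_j)=O(\varepsilon^{1/64}).$$

If some $V_j$ has the form $\mathcal H_j\otimes\xi$, we are done. Otherwise each $V_j$ fixes a unit vector $\xi_j$ in factor $j$. The projectors onto these slices commute, so
$$\mathrm{dist}(\phi,\mathcal H_1\otimes\xi_2\otimes\dots\otimes\xi_m)\le\sum_{j\ge2}\mathrm{dist}(\phi,V_j).$$
Conditioning on $u\ne v$ costs a factor of at most $2$. ∎

## Appendix B: The proof of Theorem 2

*Proof of (a).* Run Algorithm 1 once on each data set. The scores are independent signs with mean at least $q$. By Hoeffding's inequality, the list passes except with probability $e^{-Rq^2/8}\le e^{-10N}$.

Then read $g$ at this list. Under noise, the lookup is a shorter circuit than Algorithm 1. It is error-free with probability at least $q$ and otherwise returns a uniform bit. A majority of $O(q^{-2})$ lookups suffices.

*Proof of (b).* Since $\mathbf N$ does not $\Delta$-pack into $\mathbf S$, we have $\Delta<N$. We may therefore assume $T\le2^N$.

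Run the protocol with $g=0$, stop at a uniformly random query, and measure its address. If it is an address of $g$, output that list, and otherwise output a fixed list. This is again a protocol on $\mathbf S$.

Let $p$ be the probability that its list passes. By the hybrid argument [15], the purified final states for the two promised tables $g$ differ in norm by at most $2T\sqrt p$. They must differ by at least $1/3$. So $p\ge1/(36T^2)$ for all data.

Now draw the $R$ regular data sets independently and uniformly. Let $Z_1,\dots,Z_R\in\{\pm1\}$ be the scores of the list, and let $\epsilon_0=CT^3Qm2^{-c\Delta}$ be the bound of Theorem 1. For every nonempty $J\subseteq[R]$,
$$\Big|\mathbb E\prod_{r\in J}Z_r\Big|\le\epsilon_0.$$
To see this, choose $r\in J$ and fix all the other data sets. Queries to them become known unitaries, and their scores become functions of the transcript. Apply Theorem 1 with $\sigma$ equal to the product of the other scores in $J$.

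For even $\ell$, at most $(\ell R)^{\ell/2}$ tuples in $[R]^\ell$ contain every index an even number of times. The mean score $\bar Z$ thus satisfies $\mathbb E\bar Z^\ell\le(\ell/R)^{\ell/2}+\epsilon_0$.

Let $\ell$ be the least even integer with $\theta:=(q/2)^\ell\le1/(72T^2)$. Then $\theta\ge q^2/(288T^2)$. Also $\ell\le2N+9\le5N$, so $R\ge\ell(2/q)^4$. Markov's inequality gives
$$\frac1{36T^2}\le\Pr[\bar Z\ge q/2]\le\theta+\frac{\epsilon_0}\theta.$$
Hence $\epsilon_0\ge\theta/(72T^2)=\Omega(q^2/T^4)$, that is, $T^7=\Omega\big(q^22^{c\Delta}/(Qm)\big)$. The stated bound follows after decreasing $c$. ∎
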